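\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\epsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}

\title{Learning Intersections of Halfspaces under Bounded Noise\\ in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning an intersection of $k$ halfspaces in $\R^d$ from Gaussian examples whose labels are corrupted by bounded (Massart) noise. We give an algorithm that comes within $\eps$ of the Bayes error in time $d^{\polylog(k/\eps)}$, for any fixed noise bound below $1/2$ and any target of Gaussian measure at least $1/\polylog(k/\eps)$. The output is an intersection of $O(k\log(1/\eps))$ halfspaces, and the guarantee extends to Tsybakov noise. The best previous bound, $d^{\tilde O(\log k/\eps^2)}$, was the one that holds for adversarial labels.

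More generally, the exponent is polynomial in $\log(k/\eps)$ and in $\rho$ whenever the target contains a ball of radius $1/\rho$ within distance $\rho$ of the origin. We prove statistical query lower bounds showing that both this roundness and convexity are needed. Thin intersections of two halfspaces require complexity $d^{\Omega(\rho^2)}$, and unions of two round polytopes require $d^{\Omega(1/\eps)}$.
\end{abstract}

\section{Introduction}

\noindent{\bf Overview}~~
Under Massart noise~\cite{MN06}, the label of each point $x$ is flipped with an unknown probability $\eta(x)\le\eta<1/2$. Awasthi, Balcan, Haghtalab and Urner~\cite{ABHU15} discovered that this assumption, long used by statisticians to obtain fast rates, also saves computation. For a halfspace through the origin, a uniform marginal and small $\eta$, they reached error $\opt+\eps$ in polynomial time, where $\opt$ is the Bayes error. With adversarial labels, statistical query algorithms need complexity exponential in $1/\eps$ for the same goal. We show that an exponential saving persists when the decision boundary is a convex polytope with polynomially many facets in arbitrary position.

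\smallskip
\noindent{\bf Motivation}~~
The Massart condition requires the Bayes classifier to belong to the class being learned, so its usefulness depends on how rich a class one can handle. Efficient algorithms have largely been confined to a single halfspace, for a structural reason. If the Bayes classifier is the sign of an affine function $\ell$, then $\E[y\,\ell(x)T(x)]\ge0$ for every weighting $T\ge0$. These constraints are linear in $\ell$, so any violated one tells the learner how to move. An intersection of halfspaces offers no such constraints, because a negative label does not say which facet is responsible for it. Approximation algorithms for adversarial noise do not help either. When $\opt$ is a constant, error $1.01\cdot\opt$ leaves a constant fraction of the space misclassified.

\smallskip
\noindent{\bf Our Results}~~
Call a set \emph{$\rho$-round} if it contains a ball of radius $1/\rho$ whose center has norm at most $\rho$. Every polytope of Gaussian measure $p$ is $1/p$-round. Our main result, Theorem~\ref{thm:main}, learns any $\rho$-round intersection of $k$ halfspaces to error $\opt+\eps$ from random Gaussian examples in time
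\[
d^{\,\poly\left(\rho,\ \log\frac{k}{(1-2\eta)\eps}\right)} .
\]
For instance, take constant $\eta$, a target of constant measure, and $k$ and $1/\eps$ polynomial in $d$. The running time is then $2^{\polylog(d)}$, where earlier bounds were exponential in $d$. We assume no margin and nothing about the angles between facets.

The algorithm alternates between two tasks. Given a list that contains rough approximations to the facet normals, it certifies points as positive up to a short distance from the boundary. Given the certified points, it computes a new list that is twice as accurate. The analysis rests on a geometric fact that may be useful elsewhere (Lemma~\ref{lem:shrink}): a polytope with $k$ facets and Gaussian measure $\alpha$ keeps half of its measure when it is shrunk by a factor $1-1/\polylog(k/\alpha)$.

Within the statistical query (SQ) model, the form of this result is forced. An exponent $\Omega(\log(1/\eps))$ is known to be needed for a single halfspace that does not pass through the origin~\cite{DKKTZ22}, so polynomial time is impossible. In Section~\ref{sec:thin} we show that an exponent $\Omega(\rho^2)$ is needed for two halfspaces. In Section~\ref{sec:union} we show that, without convexity, the exponent becomes $\Omega(1/\eps)$, even if both classes are unions of two polytopes of constant measure.

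\smallskip
\noindent{\bf Related Work}~~
The result of~\cite{ABHU15} was extended to all $\eta<1/2$ and isotropic log-concave marginals~\cite{ABHZ16,DKTZ20}, and then to Tsybakov noise~\cite{DKKTZ20}. Closest to our work is that of Diakonikolas, Kane, Kontonis, Tzamos and Zarifis~\cite{DKKTZ22}, who show that the SQ complexity of the case $k=1$ is $d^{\Theta(\log(1/\eps))}$ for constant $\eta$. For arbitrary marginals, a halfspace can be learned efficiently to error $\eta+\eps$~\cite{DGT19}, while error $\opt+\eps$ is SQ-hard~\cite{DK22}.

For intersections of halfspaces, the only previous route to error $\opt+\eps$ that we know of is agnostic learning. Polynomial regression takes time $d^{\tilde O(\log k/\eps^2)}$~\cite{KKMS08,KOS08,PSW26}, and a proper variant appears in~\cite{TV26}. Dimension reduction improves the dependence on $d$ for clean labels~\cite{Vem10} and for weaker error guarantees~\cite{DIKZ25}. Diakonikolas, Kane and Ma~\cite{DKM26} achieve error $(1+c)\opt+\eps$ under log-concave marginals, in quasi-polynomial time for fixed $k$ and $c$. When clean positive examples are available, \cite{DIKM26} shows that the right dependence on the dimension is $d^{\Theta(\log(k/\eps))}$.

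Several of our tools are borrowed. Localizing ever closer to the boundary comes from margin-based learning~\cite{BBZ07,ABL17,ABHU15}. Estimating a smoothed function by its low-degree coefficients is the method of~\cite{LMN93,KOS08}. Growing a subspace from weakly correlated conditional moments follows~\cite{DKKTZ22,DIKZ25}, and our lower bounds use the hidden direction method of~\cite{DKS17}. Lemma~\ref{lem:shrink} is a relative counterpart of Nazarov's surface area bound (see~\cite{KOS08}) and of the influence bound in~\cite{DNS24}. Those bounds are additive, which is too weak for the polytopes of very small measure that arise here.

\section{Preliminaries}

Let $d\ge2$, let $\gamma$ be the standard Gaussian measure on $\R^d$, and let $|\cdot|$ be the Euclidean norm. For a subspace $V$, we write $x_V$ and $x^\perp$ for the projections of $x$ onto $V$ and $V^\perp$. The target is a polytope, possibly unbounded,
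\[
K=\{x:\ s_j(x)\ge0 \text{ for } j=1,\dots,k\},\qquad s_j(x)=b_j-a_j\cdot x,\qquad |a_j|=1 .
\]
We call $s_j(x)$ the \emph{slack} of facet $j$ at $x$. For $\rho\ge1$, the set $K$ is $\rho$-round exactly when some point $c$ has $|c|\le\rho$ and $s_j(c)\ge1/\rho$ for all $j$. By Lemma~\ref{lem:centroid} in Appendix~\ref{app:prob}, this always holds with $\rho=1/\gamma(K)$. Many sets are much rounder than their measure suggests. A halfspace of measure $\eps$, for example, is $(1+\sqrt{2\ln(1/\eps)})$-round.

Let $f$ equal $1$ on $K$ and $-1$ elsewhere. The learner receives independent examples $(x,y)$ with $x\sim\gamma$ and $y\in\{-1,1\}$. Write $\bar y(x)=\E[y\mid x]$. \emph{Massart noise} with parameter $\beta=1-2\eta$ means that $\bar y(x)f(x)\ge\beta$. It is the case $\kappa=1$ of \emph{Tsybakov noise}~\cite{Tsy04} with parameters $\beta\in(0,1]$ and $\kappa\ge1$, which requires
\begin{equation}\label{eq:noise}
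\E[\varphi(x)\,\bar y(x)f(x)]\ \ge\ \beta\,(\E\varphi(x))^{\kappa}\qquad\text{for all measurable }\varphi:\R^d\to[0,1].
\end{equation}
This condition is usually stated for indicators $\varphi$. The general case follows by integrating over level sets and applying Jensen's inequality. It implies $\bar yf=|\bar y|$, so $f$ is the Bayes classifier. A hypothesis $P\subseteq\R^d$ has error at most $\opt+\gamma(P\triangle K)$. Under Massart noise its error is also at least $\opt+\beta\gamma(P\triangle K)$.

Running times count arithmetic operations on reals and draws of Gaussian variables. The symbols $C,C_0,C_1,\dots$ denote large absolute constants.

\section{Quasi-Polynomial Time Algorithm for Massart Noise}\label{sec:alg}

\begin{theorem}\label{thm:main}
Let $K$ be a $\rho$-round intersection of $k$ halfspaces in $\R^d$, and suppose that the labels satisfy~\eqref{eq:noise}. Given $k,\rho,\beta,\kappa$ and $\eps\in(0,1/2)$, Algorithm~\ref{alg:main} uses
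\[
d^{\,\poly(\rho,\ \kappa,\ \log(k/(\beta\eps)))}
\]
examples and time. With probability at least $1-\eps$, it returns an intersection $P$ of $\lceil k\ln(16/\eps)\rceil$ halfspaces with $\gamma(P\triangle K)\le\eps$. In particular, the error of $P$ is at most $\opt+\eps$.
\end{theorem}

If every facet passes through the origin, the theorem also holds for the uniform distribution on the unit ball, which is the setting of~\cite{ABHU15}. Indeed, rescaling each example to an independent Gaussian length preserves both $f$ and~\eqref{eq:noise}.

The algorithm calls two procedures. \textsc{Certify} (Lemma~\ref{lem:certify}) takes a family of low-dimensional subspaces and builds a set $G$ that is essentially contained in $K$. It is the only step that reads labels. \textsc{Normals} (Lemma~\ref{lem:normals}) takes $G$ and lists approximate normals of the supporting hyperplanes that $G$ nearly touches. Let $\tau$ be the largest power of two that is at most $\eps_1^2/10^4$, where
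\[
T=\lceil k\ln(16/\eps)\rceil,\qquad \eps_1=\frac{\eps}{100T}.
\]
With $C\ge2$ from Lemma~\ref{lem:shrink} and $C_0\ge1$ from Lemma~\ref{lem:normals}, the other parameters are
\begin{gather*}
\alpha=\tau^5,\qquad \zeta=(\alpha/8)^{C_0},\qquad m=\lceil4\ln(2/\alpha)\rceil,\qquad \Gamma=\rho+\ln\frac{2(k+1)}{\alpha}+2,\\
\theta=\frac1{C\Gamma^{12}},\qquad L_0=2+\frac{4\rho}{\theta},\qquad L=\frac{(m+3)L_0}{\theta}.
\end{gather*}
Thus $1/\tau$, $1/\alpha$ and $1/\zeta$ are polynomial in $k/\eps$, while $m$, $1/\theta$ and $L$ are polynomial in $\rho$ and $\log(k/\eps)$.

\begin{algorithm}[h]
\caption{\textsc{Learning a Polytope under Massart Noise}}\label{alg:main}
\textbf{Input:} Noisy examples, and the values $k,\rho,\beta,\kappa,\eps$.\\
\textbf{Algorithm:}
\begin{enumerate}
\item Set $\cL=\{0\}$.
\item For $\delta=1,\frac12,\frac14,\dots,\tau$:
 \begin{enumerate}
 \item Let $\cV$ consist of all subspaces spanned by at most $m$ vectors of $\cL$. Set $G=\textsc{Certify}(\cV,L,\tau,\zeta)$.
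 \item If $\delta>\tau$, replace $\cL$ by $\{0\}\cup\textsc{Normals}(G,\alpha/8,\tau)$.
 \end{enumerate}
\item For each set $H=\{x: a\cdot x\le b\}$ with $a\in\cL$ and $b\in\tau\mathbb Z\cap[-\Gamma,\Gamma]$, estimate $\gamma(G\setminus H)$ to within $\eps_1$. Call $H$ \emph{valid} if the estimate is at most $2\eps_1$.
\item Set $P=\R^d$. Repeat $T$ times: estimate $\gamma(P\cap H)$ to within $\eps/(32k)$ for each valid $H$, and intersect $P$ with the one whose estimate is smallest.
\end{enumerate}
\textbf{Output:} The polytope $P$.
\end{algorithm}

\noindent\textbf{Overview of our analysis:}
Whatever the adversary does, the average label over a region inside $K$ is positive, and over a region outside $K$ it is negative. In quasi-polynomial time we can estimate the average label over a Gaussian cloud around a typical point. The cloud must have width $1/\polylog$ in most directions, but it can be very narrow along any known subspace $V$ of logarithmic dimension. We accept a point if several random clouds near it all have positive averages. By convexity this test is sound for every $V$: a point outside $K$ violates some facet, and a constant fraction of the nearby clouds lie beyond that facet. Wrong guesses for $V$ are therefore harmless.

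To refine facet $j$, we must accept many points very close to it. These points may be close to many other facets as well, at many different scales, and $V$ has room for only a few normals. Lemma~\ref{lem:shrink} removes this difficulty. It implies that in every polytope $X\subseteq K$ of non-negligible measure with few facets, one subspace of logarithmic dimension serves half of the points (Lemma~\ref{lem:cover}). Roundness supplies a suitable $X$, which lies within distance about $\delta$ of facet $j$ and at distance at least $\delta/\poly(\Gamma)$ from all facets.

\subsection*{Proof of Theorem~\ref{thm:main} and related lemmas}

We begin with the geometric lemma. Its point is that the permitted shrinkage depends only logarithmically on the measure of the polytope.

\begin{lemma}\label{lem:shrink}
Let $Q$ be an intersection of $n$ halfspaces with $\gamma(Q)\ge\alpha$, let $c\in\R^d$, and let $\Gamma\ge\max\{2,|c|,\ln(n/\alpha)\}$. Write $Q_\lambda=(1-\lambda)Q+\lambda c$. Then $\gamma(Q_\lambda)\ge\gamma(Q)/2$ for all $0\le\lambda\le1/(C\Gamma^{12})$.
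\end{lemma}

\begin{proof}
In this proof $a_j$ and $s_j$ denote the unit normals and slacks of $Q$. Set
\[
m=\lceil4\ln(2/\alpha)\rceil,\quad B=C_1\Gamma,\quad \sigma=\frac1{16(m+1)B},\quad \nu=\frac{\sigma}{8(m+1)B},\quad r=\sqrt{1-\sigma^2}.
\]
We first prove that $\gamma(Q_{\sigma^2})\ge e^{-O(\Gamma^8)}$. The idea is that averaging $Q$ at scale $\sigma$ gains slack of order $\sigma$ on all facets at once, while restoring the lost variance costs slack of order only $\sigma^2$.

\emph{Local centroids.} For $z\sim\gamma$, the mass that $N(rz,\sigma^2I)$ gives to $Q$ has expectation $\gamma(Q)$. It is therefore at least $\alpha/2$ with probability at least $\alpha/2$. For such $z$, let $c_z$ be the mean of $N(rz,\sigma^2I)$ conditioned on $Q$. By Lemma~\ref{lem:centroid},
\[
|c_z-rz|\le\sigma B,\qquad s_j(c_z)\ge\sigma\alpha/2,
\]
and the vectors $a_j/s_j(c_z)$ all lie within $2/\sigma$ of a subspace of dimension at most $m$. By Lemma~\ref{lem:spanner}, some subspace $V$ spanned by at most $m$ of the $a_j$ satisfies
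\begin{equation}\label{eq:resid}
|a_j^\perp|\le 2(m+1)\,s_j(c_z)/\sigma\qquad\text{for all }j.
\end{equation}
There are at most $(n+1)^m$ such subspaces. Hence one fixed $V$ works for a set of $z$ of measure at least $\frac\alpha2(n+1)^{-m}=e^{-O(\Gamma^2)}$, and this bound does not involve $C_1$. If $C_1$ is large enough, Gaussian tail bounds show that at least half of this set also satisfies $|z_V|\le B$ and $|a_j^\perp\cdot z|\le B|a_j^\perp|$ for all $j$. Call the resulting set $Z$.

\emph{Restoring the variance.} Let $t=\sqrt{1-\nu^2}-r^3$, which lies in $[0,2\sigma^2]$. For $z\in Z$ put
\[
p_z=(1-\sigma^2)c_z+\sigma^2c+tz^\perp .
\]
Then $p_z-\sqrt{1-\nu^2}\,z=(1-\sigma^2)(c_z-rz)+\sigma^2c-tz_V$, which has norm at most $1$. Consider the symmetric set
\[
M=\{u:\ |u_V|\le\sigma\alpha/8\ \text{ and }\ |a_j^\perp\cdot u|\le\nu B|a_j^\perp|\text{ for all }j\}.
\]
For $u\in M$, inequality~\eqref{eq:resid} gives
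\[
|a_j\cdot(tz^\perp+u)|\le(2\sigma^2B+\nu B)|a_j^\perp|+\sigma\alpha/8\le\tfrac34s_j(c_z)\le(1-\sigma^2)s_j(c_z).
\]
So $c_z+(tz^\perp+u)/(1-\sigma^2)\in Q$, which means that $p_z+M\subseteq Q_{\sigma^2}$.

Let $\xi\sim\gamma$ be independent of $z$. Since $\xi_V$ and $\xi^\perp$ are independent,
\[
\Pr[\nu\xi\in M]\ge\tfrac12\Pr[|\xi_V|\le\alpha]\ge e^{-O(\Gamma^2)}.
\]
The vector $\sqrt{1-\nu^2}\,z+\nu\xi$ has law $\gamma$. Using~\eqref{eq:shift} from Appendix~\ref{app:prob}, we obtain
\[
\gamma(Q_{\sigma^2})\ \ge\ \gamma(Z)\,e^{-1/(2\nu^2)}\Pr[\nu\xi\in M]\ \ge\ e^{-O(\Gamma^8)} .
\]

\emph{Interpolation.} Let $h=\lambda/\sigma^2=O(\lambda\Gamma^4)$, which is at most $1$. By convexity, $Q_\lambda=(1-h)Q+hQ_{\sigma^2}$. Log-concavity~\eqref{eq:prekopa} now gives $\gamma(Q_\lambda)\ge\gamma(Q)e^{-O(\lambda\Gamma^{12})}$, which proves the lemma.
\end{proof}

The next two lemmas describe the two procedures. Their proofs are in Appendix~\ref{app:proc}. Given a family $\cV$ of subspaces and numbers $L,\tau$, call a point $x\in K$ \emph{deep} if some $V\in\cV$ satisfies
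\begin{equation}\label{eq:deep}
\tau+\dist(a_j,V)\le L\,s_j(x)\qquad\text{for all }j .
\end{equation}

\begin{lemma}\label{lem:certify}
Let $\cV$ consist of $N$ subspaces of dimension at most $m$, and let $L\ge1$ and $\tau,\zeta\in(0,1/2)$. Under~\eqref{eq:noise}, the procedure $\textsc{Certify}(\cV,L,\tau,\zeta)$ builds a set $G$ such that, with probability at least $1-\zeta$,
\[
\gamma(G\setminus K)\le\zeta\qquad\text{and}\qquad\gamma(\{x\text{ deep}\}\setminus G)\le\zeta .
\]
The number of examples, the time to build $G$, and the time to test membership in $G$ are all at most $d^{\,\poly(L,\,m,\,\kappa,\,\log(kN/(\beta\tau\zeta)))}$.
\end{lemma}

\begin{lemma}\label{lem:normals}
Let $\alpha,\tau\in(0,1/10)$. The procedure $\textsc{Normals}(G,\alpha,\tau)$ returns $\exp(\polylog\frac1{\alpha\tau})$ vectors, and uses $\poly(d/(\alpha\tau))$ operations and membership tests in $G$ for each one. Suppose that a unit vector $a$, a threshold $b$ and a width $w\ge\tau$ satisfy
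\[
\gamma(G\cap\{a\cdot x\ge b-w\})\ge\alpha\qquad\text{and}\qquad\gamma(G\cap\{a\cdot x>b\})\le\alpha^{C_0}.
\]
Then, with probability at least $1-\alpha$, some returned vector is within $2w$ of $a$.
\end{lemma}

Some facets of $K$ may have almost no mass near them. These cannot be learned accurately, and need not be. For the analysis we move them inward, as follows. Start with $u_1=\dots=u_k=0$, and write
\[
K'=\{x: s_l(x)\ge u_l\text{ for all }l\},\qquad F_j=K'\cap\{x: s_j(x)\le u_j+\tau\}.
\]
As long as some $j$ has $u_j<1$ and $\gamma(F_j)<\alpha$, increase $u_j$ by $\tau$. This stops after at most $k/\tau$ steps, each of which removes measure less than $\alpha$. The final values therefore satisfy
\begin{equation}\label{eq:prune}
\gamma(K\setminus K')\le k\tau^4,\qquad\text{and}\qquad \gamma(F_j)\ge\alpha\ \text{ whenever } u_j<1 .
\end{equation}
If $u_j<1$, then $F_j$ lies in the slab $b_j-1\le a_j\cdot x\le b_j$. Hence $|b_j|\le1+\sqrt{2\ln(1/\alpha)}\le\Gamma-\rho$.

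Call the list $\cL$ \emph{$\delta$-accurate} if, for each $j$, it contains a vector $\hat a_j$ with $|\hat a_j-a_j|\le4(u_j+\delta)$.

\begin{lemma}\label{lem:cover}
Suppose that $\cL$ is $\delta$-accurate in Step 2(a), and that $G$ satisfies the conclusion of Lemma~\ref{lem:certify}. Let $X$ be an intersection of at most $k+1$ halfspaces with $\gamma(X)\ge\alpha/2$, on which $s_l\ge(\theta/\rho)(u_l+\delta)$ for all $l$. Then $\gamma(X\cap G)\ge\gamma(X)/2-\zeta$.
\end{lemma}

\begin{proof}
Let $c_X\in X$ be the mean of $\gamma$ conditioned on $X$. By Lemma~\ref{lem:centroid}, $|c_X|\le\Gamma$, and the vectors $a_l/s_l(c_X)$ lie within $2$ of a subspace of dimension at most $m$. Since $|\hat a_l-a_l|\le(4\rho/\theta)s_l(c_X)$, the vectors $\hat a_l/s_l(c_X)$ lie within $L_0$ of that subspace. By Lemma~\ref{lem:spanner}, they lie within $(m+1)L_0$ of some $V\in\cV$. Also $\tau\le\delta\le L_0s_l(c_X)$. Together these bounds give
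\[
\tau+\dist(a_l,V)\le(m+3)L_0\,s_l(c_X)=L\theta\,s_l(c_X)\qquad\text{for all }l.
\]
On the set $(1-\theta)X+\theta c_X\subseteq X$ we have $s_l\ge\theta s_l(c_X)$, so all of its points are deep. By Lemma~\ref{lem:shrink}, this set has measure at least $\gamma(X)/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
We argue as if every call and every estimate succeeds, and bound the failure probability at the end.

\emph{The lists are accurate.} We show by induction that $\cL$ is $\delta$-accurate at the start of round $\delta$. The list $\{0\}$ is $1$-accurate. Suppose that $\cL$ is $\delta$-accurate with $\delta\ge2\tau$, and fix $j$. If $u_j=1$, the zero vector serves as $\hat a_j$ in every round. Otherwise, let $c$ be the center of the ball that makes $K$ round, and put
\[
X=(1-\theta\delta)F_j+\theta\delta\,c .
\]
By~\eqref{eq:prune} and Lemma~\ref{lem:shrink}, $\gamma(X)\ge\alpha/2$. Recall that $s_l(c)\ge1/\rho$ for all $l$, and note that $s_j(c)\le|b_j|+\rho\le\Gamma$. So on $X$,
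\[
s_l\ \ge\ (1-\theta\delta)u_l+\theta\delta/\rho\ \ge\ (\theta/\rho)(u_l+\delta),\qquad
s_j\ \le\ u_j+\tau+\theta\delta\Gamma\ \le\ u_j+\delta .
\]
By the first inequality and Lemma~\ref{lem:cover}, $\gamma(X\cap G)\ge\alpha/4-\zeta\ge\alpha/8$. By the second, this mass lies in $\{a_j\cdot x\ge b_j-w\}$ for $w=u_j+\delta$. The part of $G$ beyond facet $j$ has measure at most $\zeta=(\alpha/8)^{C_0}$. By Lemma~\ref{lem:normals}, the new list contains a vector within $2(u_j+\delta)\le4(u_j+\delta/2)$ of $a_j$. This completes the induction. From now on, $\cL$ is the final, $\tau$-accurate list and $G$ is the final set.

\emph{Valid halfspaces remove little of $K$.} Let $K''=\{x:s_l(x)\ge\max(u_l,\tau)\text{ for all }l\}$. Then $\gamma(K\setminus K'')\le k\tau^4+k\tau\le\eps_1$. A valid $H$ has $\gamma(G\setminus H)\le3\eps_1$. If $\gamma(K''\setminus H)$ exceeded $8\eps_1$, then Lemma~\ref{lem:cover}, applied to the closure of $K''\setminus H$, would give $\gamma(G\setminus H)>4\eps_1-\zeta\ge3\eps_1$. Therefore
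\begin{equation}\label{eq:inside}
\gamma(K\setminus P)\le\eps_1+8T\eps_1\le\eps/10 .
\end{equation}

\emph{A few valid halfspaces remove almost everything else.} We claim that some intersection $P^*$ of at most $k$ valid sets has $\gamma(P^*)\le\gamma(K)+\eps/8$. Since $0\in\cL$, both $\R^d$ and $\emptyset$ are candidates in Step~3, and $\R^d$ is always valid. If $\gamma(K)<\eps_1/2$, then $\gamma(G)\le\eps_1$, so $\emptyset$ is valid and the claim holds.

Suppose then that $\gamma(K)\ge\eps_1/2$. Let $J=\{j:u_j=0\}$, and define
\[
K(t)=\{x:\ s_j(x)\ge0\text{ for }j\in J,\ \ s_j(x)\ge-t\text{ for }j\notin J\}.
\]
The function $\psi(t)=\ln\gamma(K(t))$ is concave by~\eqref{eq:prekopa}. Since $K(0)=K$ and $K(-\tau)\supseteq K'$, \eqref{eq:prune} gives $\psi(0)-\psi(-\tau)\le4k\tau^4/\eps_1$. By concavity, $\psi(1/\tau)-\psi(0)\le4k\tau^2/\eps_1\le\eps_1/2$, and so $\gamma(K(1/\tau))\le\gamma(K)+\eps_1$. Every $b_j$ is at least $-\sqrt{2\ln(2/\eps_1)}\ge-1/(2\tau)$. Hence the constraints $s_j\ge-1/\tau$ together exclude measure at most $4k\tau^2\le\eps_1$. It follows that the halfspaces indexed by $J$ have an intersection of measure at most $\gamma(K)+2\eps_1$.

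For $j\in J$, Step~3 considers a set $H_j=\{\hat a_j\cdot x\le\hat b_j\}$ with $|\hat a_j-a_j|\le4\tau$ and $|\hat b_j-b_j|\le\tau$. It differs from $\{s_j\ge0\}$ only where $|s_j(x)|\le\sqrt\tau+\tau$ or $|(\hat a_j-a_j)\cdot x|>\sqrt\tau$. This region has measure at most $\sqrt\tau+17\tau\le\eps_1/2$. So $\gamma(G\setminus H_j)\le\zeta+\eps_1/2\le\eps_1$, and $H_j$ is valid. The set $P^*=\bigcap_{j\in J}H_j$ has measure at most $\gamma(K)+(2+k/2)\eps_1$, which proves the claim.

\emph{The greedy step.} At any point of Step~4, let $e=\max\{0,\gamma(P)-\gamma(P^*)\}$. If $e>0$, one of the sets defining $P^*$ removes measure at least $e/k$ from $P$. One iteration therefore replaces $e$ by at most $(1-1/k)e+\eps/(16k)$. After $T$ iterations $e\le\eps/8$, so $\gamma(P)\le\gamma(K)+\eps/4$. With~\eqref{eq:inside}, we get
\[
\gamma(P\triangle K)=\gamma(P)-\gamma(K)+2\gamma(K\setminus P)\le\eps .
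\]

\smallskip\noindent\textbf{Running time and failure probability:}
The size of each list depends only on $\alpha$ and $\tau$, and is $\exp(\polylog(k/\eps))$. The same bound then holds for $|\cV|\le(|\cL|+1)^m$. Only the list is passed from one round to the next, so costs do not compound across rounds. By Lemmas~\ref{lem:certify} and~\ref{lem:normals}, each of the $\log_2(2/\tau)$ rounds takes the stated time. The estimates in Steps~3 and~4 use Gaussian points that the algorithm draws itself. By Hoeffding's inequality, $\poly(k/\eps)$ fresh points per estimate make all of them accurate with probability $1-\alpha$. The total failure probability is at most $(\zeta+k\alpha)\log_2(2/\tau)+\alpha\le\eps$.
\end{proof}

\section{Convexity Without Roundness Does Not Suffice}\label{sec:thin}

The algorithm starts from a part of $K$ that is visible at a coarse scale. One may ask whether some other method could do without such a start. We show that SQ algorithms cannot. An SQ algorithm of tolerance $t$ sees the distribution only through the expectations of functions $q(x,y)\in[-1,1]$ of its choice, each reported to within $t$. We require it to succeed with probability $2/3$. In this section and the next, $\beta\in(0,1)$ is any fixed constant, however close to $1$, and implied constants may depend on it.

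\begin{theorem}\label{thm:thin}
Let $\rho$ be sufficiently large, with $\rho\le d^{1/5}$. There is an $\eps=\Omega(1/\rho)$ for which the following holds. Any SQ algorithm that learns $\rho$-round intersections of two halfspaces to error $\opt+\eps$, under Gaussian marginals and Massart noise with parameter $\beta$, either has tolerance $d^{-\Omega(\rho^2)}$ or makes $2^{\Omega(\sqrt d)}$ queries.
\end{theorem}

In particular, unrestricted intersections of two halfspaces have SQ complexity $d^{\Omega(1/\eps^2)}$. For them, bounded noise offers essentially no advantage over adversarial noise. The reason is that a little noise spread over the whole space can cancel the low-degree moments of a thin region. The next lemma, proved in Appendix~\ref{app:sq}, states this in a form that we use twice.

\begin{lemma}\label{lem:hide}
Let $w$ be sufficiently small, with $w\ge d^{-1/5}$. Let $E\subseteq\R$ and $S\subseteq(\R\setminus E)\times[-w,w]$ be measurable. For each unit vector $v$ orthogonal to the first coordinate axis, put
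\[
K_v=\{x:\ x_1\in E\ \text{ or }\ (x_1,v\cdot x)\in S\}.
\]
Suppose that $\gamma(K_u\triangle K_v)>2\eps/\beta$ whenever $|u\cdot v|\le1/2$. Then any SQ algorithm that learns the sets $K_v$ to error $\opt+\eps$, under Massart noise with parameter $\beta$, either has tolerance $d^{-\Omega(1/w^2)}$ or makes $2^{\Omega(\sqrt d)}$ queries.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
Take $w=1/\rho$, $E=\emptyset$ and $S=\R\times[-w,w]$. Then $K_v$ is the slab $|v\cdot x|\le w$, which is $\rho$-round and has measure $\Theta(w)$. If $|u\cdot v|\le1/2$, the pair $(u\cdot x,v\cdot x)$ has bounded density, so $\gamma(K_u\cap K_v)=O(w^2)$. Hence $\gamma(K_u\triangle K_v)=\Omega(w)$, and Lemma~\ref{lem:hide} applies.
\end{proof}

\section{Roundness Without Convexity Does Not Suffice}\label{sec:union}

It is natural to hope that Theorem~\ref{thm:main} extends to any classifier whose two classes are built from a few round polytopes. This fails for a function of three halfspaces.

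\begin{theorem}\label{thm:union}
Let $\eps$ be sufficiently small, with $\eps\ge d^{-2/5}$. Consider the functions of three halfspaces in which each class is a union of two polytopes of Gaussian measure at least $1/4$. Any SQ algorithm that learns these functions to error $\opt+\eps$, under Gaussian marginals and Massart noise with parameter $\beta$, either has tolerance $d^{-\Omega(1/\eps)}$ or makes $2^{\Omega(\sqrt d)}$ queries.
\end{theorem}

\begin{proof}
We hide a wide wedge inside a halfspace, so that only its tip protrudes. Let
\[
K_v=\{x_1\ge0\}\cup\{x_1+w\ge|v\cdot x|\}.
\]
The two parts have measure at least $1/2$ and $1/4$. The complement of $K_v$ is the union of the two sets $\{x_1<0,\ x_1+w<\pm v\cdot x\}$, each of measure $3/8-O(w)$. The set $K_v$ has the form in Lemma~\ref{lem:hide}, with $E=[0,\infty)$ and $S=\{(s,t):-w\le s<0,\ |t|\le s+w\}$.

The tip $K_v\cap\{x_1<0\}$ has measure $\Theta(w^2)$. If $|u\cdot v|\le1/2$, then $(x_1,u\cdot x,v\cdot x)$ has bounded density, so the two tips overlap in measure $O(w^3)$. Thus $\gamma(K_u\triangle K_v)=\Omega(w^2)$. The theorem follows by taking $w$ to be a large constant multiple of $\sqrt{\eps/\beta}$.
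\end{proof}

\section{Conclusions}

Under Gaussian marginals, bounded noise permits near-Bayes error in quasi-polynomial time for every round polytope with polynomially many facets. If either roundness or convexity is dropped, SQ algorithms again pay exponentially in $1/\eps$. Our upper and lower bounds agree only up to a polynomial in the exponent, and we have not tried to reduce its degree, which is large. We do not know whether the exponent must grow with $k$. It also remains open to treat general log-concave marginals, since both Lemma~\ref{lem:shrink} and the estimation of local averages use properties specific to the Gaussian.

\appendix

\section{Probability Lemmas For The Gaussian Distribution}\label{app:prob}

By Pr\'ekopa's theorem~\cite{Pre73}, marginals of log-concave densities are log-concave, and convex sets $A,A'$ satisfy
\begin{equation}\label{eq:prekopa}
\gamma((1-h)A+hA')\ge\gamma(A)^{1-h}\gamma(A')^h\qquad(0\le h\le1).
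\end{equation}
If $M=-M$ and $\xi\sim\gamma$, then averaging the density of $\nu\xi$ at the points $v+u$ and $v-u$ gives
\begin{equation}\label{eq:shift}
\Pr[\nu\xi\in v+M]\ge e^{-|v|^2/(2\nu^2)}\Pr[\nu\xi\in M].
\end{equation}

\begin{lemma}\label{lem:centroid}
Let $Q$ have mass $q>0$ under $N(z,\sigma^2I)$, and let $c$ be the mean of this Gaussian conditioned on $Q$. Then $|c-z|\le\sigma\sqrt{2\ln(1/q)}$. If $Q$ is convex, there is a subspace $U$ of dimension at most $4\ln(1/q)$ with the following property. Whenever $|a|=1$ and $a\cdot x\le b$ on $Q$,
\[
b-a\cdot c\ \ge\ \max\{\sigma q,\ \tfrac\sigma2\dist(a,U)\}.
\]
\end{lemma}

\begin{proof}
We may assume that $z=0$ and $\sigma=1$. The conditioned law has relative entropy $\ln(1/q)$ with respect to $\gamma$. Let $\lambda_i$ be the eigenvalues of its covariance. A Gaussian has the largest entropy among laws with a given covariance, so
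\[
2\ln(1/q)\ge|c|^2+\sum_i(\lambda_i-1-\ln\lambda_i).
\]
Every term of the sum is nonnegative, which gives the bound on $|c|$. A term with $\lambda_i<1/4$ exceeds $1/2$. Let $U$ be the span of the eigenvectors with $\lambda_i<1/4$, so that $\dim U\le4\ln(1/q)$.

Under the conditioned law, $b-a\cdot x$ is nonnegative and log-concave, with standard deviation at least $\dist(a,U)/2$. The mean of a nonnegative log-concave variable is at least its standard deviation~\cite{KPB61}. Finally, the density of $b-a\cdot x$ is at most $1/(q\sqrt{2\pi})$, so its mean is also at least $q\sqrt{2\pi}/2\ge q$.
\end{proof}

The next lemma is the standard barycentric spanner argument~\cite{AK08}.

\begin{lemma}\label{lem:spanner}
If $p_1,\dots,p_n$ lie within distance $L$ of a subspace $U$ of dimension at most $m$, then they lie within distance $(m+1)L$ of the span of at most $m$ of them.
\end{lemma}

\begin{proof}
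Let $p_j'$ be the projection of $p_j$ onto $U$. Among these projections, choose a basis $\{p_i':i\in I\}$ of their span with the largest volume. By Cramer's rule, $p_j'=\sum_{i\in I}c_ip_i'$ with all $|c_i|\le1$. Hence $|p_j-\sum_{i\in I}c_ip_i|\le(m+1)L$.
\end{proof}

\section{Proofs of the Localization Lemmas}\label{app:proc}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:certify}}]
Set
\[
n=\Big\lceil3\ln\frac{2N}{\zeta^2}\Big\rceil,\quad \zeta_1=\frac{\zeta^2}{6nN},\quad \mu=\beta\zeta_1^\kappa,\quad B=\sqrt{2\ln\frac{32k}{\zeta_1\mu}},\quad \sigma=\frac1{8BL}.
\]
Fix $V\in\cV$, and let $A$ be the linear map $x\mapsto\tau x_V+x^\perp$. Note that $|Aa_j|\le\tau+\dist(a_j,V)$. Define $R_s(x,\xi)=(I-s^2A^2)^{1/2}x+sA\xi$. For independent $x,\xi,\xi'\sim\gamma$, the points
\[
z=R_\sigma(x,\xi)\qquad\text{and}\qquad x'=R_{\sigma^2}(z,\xi')
\]
both have law $\gamma$. Let $F(z)=\E_{\xi'}\,\bar y(x')$ and $W(z)=\E_{\xi'}|\bar y(x')|$.

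\emph{Estimating $F$.} Choose orthonormal coordinates adapted to $V$. Expand $\bar y$ in the orthonormal Hermite polynomials $h$, whose coefficients are $\E[y\,h(x)]$. If $h$ has degree $i$ in $V$ and degree $i'$ in $V^\perp$, then passing from $\bar y$ to $F$ multiplies its coefficient by $(1-\sigma^4\tau^2)^{i/2}(1-\sigma^4)^{i'/2}$. Let $\omega=\zeta_1\mu^2/32$ and $D=\sigma^{-4}\ln(1/\omega)$. Keep only the terms with $i\le D/\tau^2$ and $i'\le D$. Since $\E\bar y^2\le1$, the discarded part of $F$ has squared norm at most $\omega$. The number of terms kept is at most
\[
J=(1+D/\tau^2)^m(d+1)^D .
\]
Estimate their coefficients by empirical means over $\lceil J/\omega\rceil$ examples. Each $y\,h(x)$ has second moment $1$, so the resulting polynomial $\hat F$ satisfies $\E(\hat F(z)-F(z))^2\le2\omega$, where the expectation includes the examples. Hence
\begin{equation}\label{eq:est}
\Pr[|\hat F(z)-F(z)|>\mu/4]\le\zeta_1 .
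\end{equation}

\emph{The procedure.} Draw $\xi_1,\dots,\xi_n\sim\gamma$, and let
\[
G_V=\{x:\hat F(R_\sigma(x,\xi_i))>0\text{ for all }i\le n\},\qquad G=\bigcup_{V\in\cV}G_V .
\]
The costs are as stated in the lemma.

\emph{The signal is rarely weak.} Let $Z=\{z:W(z)<\mu\}$. Applying~\eqref{eq:noise} to $\varphi(x')=\Pr[z\in Z\mid x']$ gives $\beta\gamma(Z)^\kappa\le\mu\gamma(Z)$. If $\gamma(Z)>\zeta_1$, this yields $\zeta_1^{\kappa-1}\le\zeta_1^\kappa$, which is false. So
\begin{equation}\label{eq:signal}
\Pr[W(z)<\mu]\le\zeta_1 .
\end{equation}

\emph{Decisive pairs.} Write $a_j\cdot(x'-x)=\sigma\,a_j\cdot A\xi+e_j$, where
\[
e_j=a_j\cdot\big((I-\sigma^2A^2)^{1/2}-I\big)x+a_j\cdot\big((I-\sigma^4A^2)^{1/2}-I\big)z+\sigma^2a_j\cdot A\xi' .
\]
Each of these three terms is a centered Gaussian with standard deviation at most $\sigma^2|Aa_j|$. So there is an event $\mathcal E$, of probability at most $8ke^{-B^2/2}=\zeta_1\mu/4$, outside which
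\[
|a_j\cdot A\xi|\le B|Aa_j|\qquad\text{and}\qquad|e_j|\le3\sigma^2B|Aa_j|\le\tfrac38\sigma|Aa_j|\qquad\text{for all }j .
\]
Call the pair $(x,\xi)$ \emph{decisive} in either of the following cases.
\begin{itemize}
\item[(i)] The point $x$ satisfies~\eqref{eq:deep} for this $V$. Then, outside $\mathcal E$, we have $|a_j\cdot(x'-x)|\le2\sigma BL\,s_j(x)\le s_j(x)$ for all $j$, so $x'\in K$.
\item[(ii)] The point $x$ is not in $K$, and the first facet $j$ that it violates has $a_j\cdot A\xi\ge|Aa_j|/2$. Then, outside $\mathcal E$, we have $a_j\cdot x'\ge a_j\cdot x>b_j$, so $x'\notin K$.
\end{itemize}
In both cases $f(x')=f(x)$ outside $\mathcal E$. A decisive pair therefore satisfies
\[
f(x)F(z)\ge W(z)-2\Pr[\mathcal E\mid x,\xi].
\]
By Markov's inequality, $\Pr[\mathcal E\mid x,\xi]\le\mu/4$ except with probability $\zeta_1$. Combining this with~\eqref{eq:est} and~\eqref{eq:signal},
\[
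\Pr[(x,\xi)\text{ is decisive and }f(x)\hat F(z)\le0]\le3\zeta_1 .
\]

\emph{Conclusion.} If $x$ satisfies~\eqref{eq:deep} for $V$, then all $n$ pairs $(x,\xi_i)$ are decisive. If $x\notin K$, each pair is decisive independently with probability at least $0.3$. So the points that are in $G_V\setminus K$, or that satisfy~\eqref{eq:deep} for $V$ and are not in $G_V$, have expected measure at most $0.7^n+3n\zeta_1\le\zeta^2/N$. Summing over $V$ and applying Markov's inequality proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:normals}}]
We describe a trial that produces one vector. Start with $V=\{0\}$, and repeat the following step $n=\lceil C_3\ln(1/\alpha)\ln(1/\tau)\rceil$ times. Draw $z\sim\gamma$ and put $o=z_V+z^\perp/\sqrt2$. For $\xi\sim\gamma$, write $x=o+\xi^\perp/\sqrt2$. Using $\poly(d/\alpha)$ draws of $\xi$, form the empirical estimate $\hat u\in V^\perp$ of
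\[
u=\E_\xi[\xi^\perp\mid x\in G],
\]
taking $\hat u=0$ if no draw lands in $G$. Replace $V$ by the span of $V$ and $\hat u$. After the last step, output a uniform point from the ball of radius $2$ in $V$.

Consider a step at which $h=|a^\perp|>w$, and let $e=a^\perp/h$. Over the choice of both $z$ and $\xi$, the point $x$ has law $\gamma$. The variable $g=e\cdot(\xi-z)/\sqrt2$ is standard normal and independent of $x$, and
\[
a\cdot o=a\cdot x-h\,(e\cdot\xi)/\sqrt2=a\cdot x-h\,(e\cdot x+g)/2 .
\]
Let $B=\sqrt{2\ln(2/\alpha)}$. With probability at least $\alpha/2$, we have $x\in G$, $a\cdot x\ge b-h$ and $e\cdot x\le B$. If in addition $g\le-B-4$, then $a\cdot o\ge b+h$. Therefore
\[
\Pr[x\in G\text{ and }a\cdot o\ge b+h]\ge4\alpha_1,\qquad\text{where }\alpha_1=\alpha^{C_2}.
\]
Let $q=\Pr_\xi[x\in G]$ and $q'=\Pr_\xi[x\in G,\ a\cdot x>b]$, both functions of $z$. With probability at least $2\alpha_1$ over $z$, we have $a\cdot o\ge b+h$ and $q\ge2\alpha_1$. Take $C_0=3C_2+2$, so that $\E q'\le\alpha_1^3/100$. By Markov's inequality, with probability at least $\alpha_1$ we have all three of
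\[
a\cdot o\ge b+h,\qquad q\ge2\alpha_1,\qquad q'\le\alpha_1^2/100 .
\]

Fix such a $z$. Whenever $a\cdot x\le b$, we have $e\cdot\xi\le-\sqrt2$. Bounding the remaining contribution by Cauchy--Schwarz gives
\[
q\,(e\cdot u)\le-\sqrt2\,(q-q')+\sqrt{q'}\le-q .
\]
Thus $e\cdot u\le-1$, while $|u|\le\sqrt{2\ln(1/\alpha_1)}$ by Lemma~\ref{lem:centroid}. Since $\E_\xi[|\xi|^2\mid x\in G]\le d/q$, the $\poly(d/\alpha)$ draws give $|\hat u-u|\le1/2$ with probability at least $1/2$. In that case, adding $\hat u$ to $V$ multiplies $|a^\perp|^2$ by
\[
1-(e\cdot\hat u)^2/|\hat u|^2\le1-\Omega(1/\ln(1/\alpha)).
\]

No step increases $|a^\perp|$. So, for large $C_3$, the trial ends with $|a^\perp|\le w$ with probability at least $(\alpha_1/2)^n$. The output is then within $\tau$ of $a_V$, and hence within $2w$ of $a$, with probability at least $(\tau/2)^n$. The procedure runs $\lceil(4/(\alpha_1\tau))^n\ln(1/\alpha)\rceil$ independent trials and returns all of their outputs.
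\end{proof}

\section{Hiding a Thin Region}\label{app:sq}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:hide}}]
Let $\eta=(1-\beta)/2$ and $D=\lfloor\eta^2/(128w^2)\rfloor$.

\emph{Low-degree polynomials do not concentrate on $[-w,w]$.} Let $p$ be a univariate polynomial of degree less than $D$, and let $F(t)=p(t)e^{-t^2/2}$. Then $F$ is a combination of eigenfunctions of $-\frac{d^2}{dt^2}+t^2$ with eigenvalues below $2D$. So $\|F'\|_2^2\le2D\|F\|_2^2$, where norms refer to Lebesgue measure. Consequently
\[
\|F\|_\infty^2\le\|F\|_2\|F'\|_2\le\sqrt{2D}\,\|F\|_2^2\le\sqrt{2D}\,\|F\|_\infty\|F\|_1 ,
\]
and $\int_{-w}^w|F|\le2w\sqrt{2D}\,\|F\|_1\le\frac\eta4\|F\|_1$.

\emph{The noise.} Now let $p(s,t)=\sum_{i<D}c_i(s)t^i$, with bounded measurable $c_i$. Integrating the last bound over $s$ gives, for the Gaussian measure on $\R^2$,
\[
(2-\eta)\Big|\int_Sp\,\Big|\le\eta\int_{\R^2\setminus S}|p| .
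\]
So $p\mapsto-(2-\eta)\int_Sp$ is a linear functional of norm at most $\eta$ on a subspace of $L^1(\R^2\setminus S)$. By the Hahn--Banach theorem, it is represented by a function $\phi$ on $\R^2\setminus S$ with $|\phi|\le\eta$. Set $\phi=2-\eta$ on $S$. For almost every $s$, the function $\phi(s,\cdot)$ is then orthogonal to all polynomials of degree less than $D$. This remains true after we reset $\phi(s,\cdot)$ to zero for $s\in E$.

Let $\bar y_0(x)$ equal $1$ if $x_1\in E$, and $-(1-\eta)$ otherwise. Put $\phi_v(x)=\phi(x_1,v\cdot x)$ and $\bar y_v=\bar y_0+\phi_v$. Then $\bar y_v=1$ on $K_v$, and $\bar y_v\in[-1,-\beta]$ elsewhere. So $\bar y_v$ defines Massart noise with parameter $\beta$ for the target $K_v$.

\emph{The query bound.} A random choice gives $2^{\Omega(\sqrt d)}$ unit vectors orthogonal to the first axis, with pairwise inner products at most $d^{-1/4}$ in absolute value. We have $|\phi|\le2$, and the Hermite expansion of $\phi(s,\cdot)$ starts at degree $D$. Hence distinct $u,v$ in this family satisfy $|\E\phi_u\phi_v|\le4d^{-D/4}$.

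Suppose that the tolerance is $t\ge3d^{-D/8}$. Write a query as $q_0(x)+y\,q_1(x)$, where $|q_1|\le1$. Its expectations under $\bar y_v$ and $\bar y_0$ differ by $\E[q_1\phi_v]$. If this exceeds $t$ in absolute value for $n$ of the vectors $v$, then for suitable signs
\[
n^2t^2\le\E\Big(\sum\pm\phi_v\Big)^2\le4n+4n^2d^{-D/4},
\]
which gives $n\le d^{D/4}$.

Let the oracle answer according to $\bar y_0$ whenever it may, and fix the algorithm's random choices. If the algorithm makes at most $M$ queries, then all but $Md^{D/4}$ vectors $v$ lead to the same hypothesis. To succeed for $v$, this hypothesis must be within $\eps/\beta$ of $K_v$ in measure, which is possible for at most one $v$. Success with probability $2/3$ on every instance therefore requires $Md^{D/4}+1\ge2^{\Omega(\sqrt d)}$. Since $D\le d^{2/5}$, we conclude that $M\ge2^{\Omega(\sqrt d)}$.
\end{proof}

\end{document}
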